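# A Quantum-Classical Separation for Gapped Quartic Optimization from Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an efficiently samplable family of degree-4 polynomials, each given by its list of coefficients, that separates Quantum Hamiltonian Descent (QHD) from classical computation under cryptographic assumptions. Each $d$-dimensional instance is a weak perturbation of a sum of one-dimensional wells and has at least $2^{d-1}$ local minima. We prove unconditionally that the QHD Hamiltonian has spectral gap $1/\mathrm{poly}(d)$ at every value of its interpolating parameter. QHD therefore reaches the global minimizer in polynomial evolution time by following the ground state. We then prove that polynomial-size classical circuits find the minimizer only with negligible probability, assuming subexponentially secure indistinguishability obfuscation, an exponentially hard injective one-way function, and decisional composite residuosity. To our knowledge, all earlier super-polynomial separations for gapped ground-state evolution without a sign problem were relative to an oracle.

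## 1 Introduction

Minimizing a low-degree polynomial is a basic problem in nonconvex optimization. The input is a list of coefficients, and a solver may exploit any structure it finds there. Lower bounds on the number of function evaluations say little about this setting.

Quantum Hamiltonian Descent [2] minimizes a function by evolving a quantum particle whose potential energy gradually overtakes its kinetic energy. Leng, Zheng, and Wu [1] studied QHD on rotated sums of quartic double wells. They showed that QHD is efficient when the wells are *gapped*, meaning that the spectral gap stays open throughout the interpolation, and they observed that six classical solvers scale poorly. They also noted that a quartic can be learned from $O(d^4)$ evaluations. A super-polynomial separation for quartics must therefore be proved in the plain model, with no oracle. Their own instances were later shown to be classically tractable [3].

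Proofs against all classical algorithms have so far used oracles. Hastings [4] and Gilyén, Hastings, and Vazirani [5] gave oracle separations for adiabatic computation without a sign problem. Leng, Wu, Wu, and Zheng [6] transferred the latter to optimization, including QHD with an auxiliary potential. Zheng [7] obtained it for the standard transverse-field path, and [8] treats related ground-state problems. Plain-model evidence of quantum advantage is available if one allows a sign problem [9], excited states [10], or Shor's algorithm [11]. None of these covers the mechanism of [1], which follows the positive ground state of a Schrödinger operator.

In this work, we give a plain-model separation for that mechanism under three cryptographic assumptions.

### 1.1 Problem formulation

Write $\mathbf x=(x_1,\dots,x_{d-1},y)$ and let
$$U(\mathbf x)=\sum_{i=1}^{d-1}(x_i^2-1)^2+y^2+y^4 .$$
For an objective $f$, let $\Delta(\lambda)$ be the difference between the two lowest eigenvalues of
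$$\hat H(\lambda)=-\frac1{2\lambda}\nabla^2+\lambda f\qquad\text{on }L^2(\mathbb R^d).$$

**Definition 1 (Gapped quartic instances).** An *instance* is a rational polynomial $f$ of degree 4 such that the absolute values of the coefficients of $f-U$ sum to at most $1/d$. A family of instances is *gapped* if $\inf_{\lambda>0}\Delta(\lambda)\ge 1/\mathrm{poly}(d)$.

A point is a *$\delta$-approximate solution* if it lies within distance $\delta$ of the global minimizer $\mathbf x^*$. Every algorithm receives all coefficients of $f$.

### 1.2 Main theoretical result

**Theorem 1 (Informal version of Theorem 9).** *There is an efficiently samplable gapped family of instances on which QHD finds a $\delta$-approximate solution in evolution time $\mathrm{poly}(d,1/\delta)$. Assume subexponentially secure indistinguishability obfuscation, an exponentially hard injective one-way function, and decisional composite residuosity. Then polynomial-size classical circuits find a $1/2$-approximate solution only with negligible probability.*

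The Hamiltonian and the schedule are those of [1], with no auxiliary potential.

### 1.3 Overview of the proof

We construct a graph with an entrance and an exit, obfuscate its neighbor function, and encode the resulting circuit in a polynomial whose minimizer names the exit. Indistinguishability obfuscation does not turn query lower bounds into plain-model ones. The graph must therefore be designed for the reduction, and this takes two new ingredients.

The first is a layered graph whose edges translate a vector of integers. It can be evaluated in the exponent of a group, and its entrance and exit are connected exactly when a secret exponent is even. A positive wave travels between them along a subgraph that we call the core. This wave is not a ground state, because regions far from the core have lower energy.

The second is a way to delete those regions undetectably. We attach decoy trees with $\Theta(\log n)$ nested levels, where $n$ is the security parameter. They are arranged so that one hidden change at the lowest level propagates through all levels and cuts off the distant regions.

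### 1.4 Discussions on the implication and limitation

Under our assumptions, no classical polynomial-time algorithm, quantum Monte Carlo included, minimizes all gapped quartics. Some assumption is needed, since our instances are easy if $\mathsf P=\mathsf{NP}$.

The result has several limitations. The lower bound is super-polynomial, whereas the oracle bounds in [5–7] are stretched exponential. The gap is inverse polynomial, whereas the gap in [1] is independent of $d$. The instances are engineered, and the polynomial overheads are very large. We bound the evolution time of QHD and do not count gates. Finally, composite residuosity is broken by Shor's algorithm, although the composite modulus occurs only in the security proof and not in the instances.

Several ideas are borrowed. The two-sided graph descends from welded trees [12], and nested decoys from [4, 5]. Towers of subgroups were used for state preparation by Watrous [15]. Our encoding uses Kitaev's unary clock, reductions to transverse-field models in the spirit of [14], and double wells as qubits [13]. Steering a fixed schedule with a clock register is from [6], and a clock made of many independent spins is from [7]. The obfuscation lemmas adapt techniques of [21–24].

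**Notation.** We take $n$ sufficiently large. The letters $c,C$ denote positive absolute constants. We write $E_0(H)\le E_1(H)$ for the two lowest eigenvalues of $H$. Some symbols are reused locally.

## 2 Preliminaries

### 2.1 One-dimensional wells

Let $e_0<e_1<\cdots$ be the eigenvalues of $-\frac1{2\lambda}\partial_x^2+\lambda(x^2-1)^2$. Let $\phi_0,\phi_1$ be its first two eigenfunctions, chosen positive for $x>0$. Set
$$\vartheta(\lambda)=(e_1-e_0)/2,\qquad \zeta(\lambda)=\langle\phi_0,x\phi_1\rangle .$$
Let $q(\lambda)$ be the mean of $y^2$ in the ground state $\phi_y$ of $h_y=-\frac1{2\lambda}\partial_y^2+\lambda(y^2+y^4)$. The next lemma is proved in Appendix A.

**Lemma 2.** *For $\lambda\ge1$:*

1. *$e_1\le C$ and $e_2-e_1\ge c$. The operator $h_y$ has ground energy at most $C$ and gap at least $c$. The states $\phi_0,\phi_1,\phi_y$ have eighth moments at most $C$.*
2. *$\vartheta$ is decreasing, and $ce^{-C\lambda}\le\vartheta\le Ce^{-c\lambda}$.*
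3. *$c\le\zeta\le C$ and $|\zeta'|\le C$.*
4. *$c/\lambda\le q\le C/\lambda$, and $q'\le-c/\lambda^2$ for $\lambda\ge C$.*

We also use a block estimate. Let $P$ be a finite-rank projector. Suppose that $H\ge a$ as a form on $\ker P$, and let $v=\|(1-P)HP\|$. For $t>0$, Cauchy–Schwarz gives $H\ge(PHP-v^2/t)\oplus(a-t)$. With $PHP$ acting on the range of $P$, it follows that
$$E_0(H)\le E_0(PHP),\qquad E_1(H)\ge\min\{E_1(PHP)-v^2/t,\ a-t\}.\tag{2.1}$$

### 2.2 Cryptographic assumptions

All adversaries are classical and non-uniform.

- **(A1) Indistinguishability obfuscation [17].** There is a polynomial-time, functionality-preserving obfuscator for circuits. At security parameter $\kappa$, polynomial-size adversaries distinguish obfuscations of equivalent circuits of equal size with advantage at most $2^{-\kappa^{c}}$.
- **(A2) Injective one-way function.** There is a polynomial-time injective function that circuits of size $2^{c\nu}$ invert on uniform $\nu$-bit inputs with probability at most $2^{-c\nu}$.
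- **(A3) Decisional composite residuosity [19].** For a random $n$-bit RSA modulus $N$, uniform elements of $\mathbb Z_{N^2}^*$ are indistinguishable from uniform $N$-th powers.

See [18] for a construction of obfuscation from well-studied assumptions. Assumption (A2) gives subexponentially secure puncturable pseudorandom functions [21]. A key punctured at a few points evaluates the function everywhere else, while the values at those points remain pseudorandom.

### 2.3 Obfuscated graphs

An *encoder* is the injection
$$E(u)=\big(F_1(u),\ u\oplus F_2(F_1(u))\big),\qquad u\in\{0,1\}^b,$$
where $F_1,F_2$ are puncturable pseudorandom functions. We take $F_1$ to have $6b$ output bits and to be injective except with probability $2^{-3b}$ [21]. The inverse $E^{-1}$ recovers $u$ and checks the first component.

The length $b=\mathrm{poly}(n)$ is large enough to describe every object below, together with an $n$-bit *mark* that is zero by default. The *name* of an object $u$ is $E(u)$.

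The *program* of a layered graph returns the name of the entrance on a special input. Given the name of a vertex, it returns the sorted names of its neighbors, the parity of its layer, and whether it is the exit. It rejects all other strings.

We pad all programs to a common polynomial size. We choose $\kappa=\mathrm{poly}(n)$ so that the obfuscator and the pseudorandom functions have advantage at most $2^{-3b}$. For programs, or their graphs, $\approx$ means that the obfuscations are computationally indistinguishable. By non-uniformity, one negligible bound covers all programs of a given size, so polynomially many such steps can be chained.

The next two lemmas assume (A1) and (A2) and are proved in Appendix B. Let $\chi_r$ be the indicator function of $r$.

**Lemma 3 (Hidden trigger).** *Let $\frac12\log_2^2n\le\nu\le n$, and let $r\in\{0,1\}^\nu$ be uniform. Let $P^\chi$ be an efficiently sampled program, independent of $r$, that calls a predicate $\chi$. Then $P^{\chi_r}\approx P^{0}$.*

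Suppose an efficient procedure defines an involution $\varphi^E$ of $\{0,1\}^b$ for every injection $E$. Call it *stable* if $\varphi^{E'}=\varphi^E$ whenever $E'$ differs from $E$ only at points moved by $\varphi^E$.

**Lemma 4 (Renaming).** *If $\varphi$ is stable and the program $P^E$ uses the encoder only through calls to $E$ and $E^{-1}$, then $P^E\approx P^{E\circ\varphi}$.*

In particular, an efficiently invertible change of vertex descriptions that does not depend on $E$ is undetectable. To see this, place the two formats in disjoint parts of $\{0,1\}^b$ and swap them.

## 3 Construction of nonconvex optimization instances

### 3.1 A layered graph

Let $\ell$ be the least even integer with $\ell\ge\log_2n$, and let $p$ be the least power of 4 with $p\ge n^{100}$. Set
$$B=2^\ell,\quad Z=Bn,\quad h=Z+2,\quad M=8h^2\log_2p,\quad m=24hM-1,\quad k=4m^2 .$$
A *letter* is one of $p$ symbols. The graph is built from three components.

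**A graph of large girth.** Following Margulis [25], let $\mathcal B$ have vertices $(\sigma,\rho)$, where $\sigma\in\{0,1\}$ and $\rho$ is a $2\times2$ matrix modulo $2^{M+1}$ with $\rho\equiv I\pmod 2$. There are $2^{4M}$ such matrices. Put $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Q=P^\top$. For $1\le\beta\le p^h$, join $(0,\rho)$ to $(1,\rho P^\beta Q^\beta)$. Then:

> **(G)** A non-backtracking walk of length at most $h$ is determined by its endpoints and can be computed from them efficiently.

Indeed, the walk multiplies $\rho$ by a word such as $P^{\beta_1}Q^{\beta_1-\beta_2}P^{\beta_3-\beta_2}\cdots$, in which all exponents are nonzero. The entries of this product have absolute value below $2^M$, so it is known over $\mathbb Z$. The matrices $P,Q$ generate a free group, and the Euclidean algorithm recovers the word.

**A code.** Regard a tuple $(\sigma,\rho,j,e)$, with $j\le k$ and $e$ an edge of $\mathcal B$, as a nonzero element $\iota\in\mathbb F_{2^{11M}}$. Let $\mathrm{code}(\iota)=(\iota,\iota^3,\dots,\iota^{4h-1})$, padded to $m$ bits. By BCH syndrome decoding [26], any set of at most $2h$ tuples is determined by the XOR of its codes and can be recovered in polynomial time.

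**A tower of lattices.** For $a_1,\dots,a_j\in\{0,1\}^m$, define
$$\omega_j=\sum_{i\le j}2^{i-1}a_i,\qquad t_j=2^{k+1-j}(1,\omega_j),\qquad \Lambda_0=2^{k+1}\mathbb Z^{m+1},\qquad\Lambda_j=\Lambda_0+\mathbb Zt_j .$$
Since $2t_j\equiv t_{j-1}\pmod{\Lambda_0}$, we have
$$\Lambda_j=\Lambda_{j-1}\sqcup(\Lambda_{j-1}+t_j).\tag{3.1}$$
Compute an LLL-reduced basis [27] of the integer lattice $\frac12\Lambda_k$. Let $v=v(a_1,\dots,a_k)$ be its first vector with odd first coordinate. Such a vector exists because $(1,\omega_k)\in\frac12\Lambda_k$.

**The graph $\Gamma_s$.** Fix an integer $0\le s<2^{3n}$. The graph has two sides $\sigma\in\{0,1\}$, whose roots are the *entrance* and the *exit*, respectively. A parent has one child for each letter. A step to a child is a *descent*, and the reverse step is a *climb*. Each side has four parts.

1. *Box.* The first $m+1$ letters choose $a\in\{0,\dots,p-1\}^{m+1}$ and lead to the vertex $(\sigma,\emptyset,2^{k+1}a)$. From this layer on, vertices are triples $(\sigma,\text{record},x)$, and **every** $x\in\mathbb Z^{m+1}$ is allowed. Except as stated below, a descent appends its letter to the record and preserves $x$.
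2. *Tag.* The next letters choose a matrix $\rho$.
3. *Stages $j=1,\dots,k$.* Letters choose $\alpha_j\in\{0,1\}^m$ and a vertex $(b_j,\rho_j)$ of $\mathcal B$. Then $h$ letters choose an edge $e_j$ at that vertex. The last of these descents replaces the stage's record by $(a_j,e_j)$, where $a_j=\alpha_j\oplus\mathrm{code}(\sigma,\rho,j,e_j)$, and replaces $x$ by $x+b_jt_j$. The result is a *merge vertex*. It has two parents, one for each endpoint of $e_j$.
4. *Weld.* The final $h$ letters choose an edge $e$ of $\mathcal B$ at $(\sigma,\rho)$. They lead to the *weld* $\big(e,(a_j,e_j)_{j\le k},\,x+\sigma sv\big)$. A weld has one parent on each side and no children.

Number the layers $0,\dots,2L$ from entrance to exit. Then $L=O(km)\le n^{19}$.

For even $s$, the *core* consists of the two boxes and all vertices that have completed exactly $j$ stages and have $x\in\Lambda_j$, for some $0\le j\le k$. Note that $sv\in\Lambda_k$. The core is closed under descents. By (3.1), a core merge vertex has exactly one core parent. All parents of other core vertices are in the core. In particular, the descendants of each root form a full $p$-ary tree.

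**Lemma 5.** *For even $s$, all but an $O(mk/p)$ fraction of the welds that descend from the entrance also descend from the exit.*

*Proof.* Choose such a weld uniformly. Then $\omega_k$ is uniform modulo $2^k$, because the $\alpha_j$ are uniform. The dual lattice of $\frac12\Lambda_k$ is
$$2^{-k}\{u\in\mathbb Z^{m+1}:u\cdot(1,\omega_k)\equiv0 \bmod 2^k\}.$$
A fixed nonzero $u$ with $\|u\|_\infty\le2^{3m}$ satisfies the congruence with probability at most $2^{3m-k}$. By a union bound, no such $u$ does, except with probability $2^{-m}$.

The transference theorem [28] says that the last successive minimum of a lattice, times the first minimum of its dual, is at most the dimension. An LLL basis exceeds the last minimum by a factor of at most $2^{m/2}$. Hence $\|v\|\le(m+1)2^{k-5m/2}$, and so $\|sv\|\le2^k$.

Each element of $\Lambda_k$ has a unique form $2^{k+1}a+\sum_j b_jt_j$ with $a\in\mathbb Z^{m+1}$ and $b_j\in\{0,1\}$. Our weld descends from the exit if the vector $a$ belonging to $x-sv$ lies in the box. Subtracting $sv$ changes each coordinate of $a$ by at most $k+1$. The original $a$ is uniform in the box, so it leaves the box with probability $O(mk/p)$. ∎

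Put $W=2^{k+m}$. We always have $\|v\|\le2^{k+m/2}$, so every edge changes $x$ by at most $W$ in the sup norm. For $1\le r\le2^n$, let $\Gamma_{s,r}$ be the finite subgraph induced by the boxes and the vertices with $\|x\|_\infty<rW$. It contains all descendants of the entrance, and all descendants of the exit other than welds.

### 3.2 Decoy trees and the pruning rule

A *labeled walk* is a walk in which each climb carries a label in $\{0,1\}^\ell$. The *level* of a label is the index of its first nonzero coordinate, or $\ell+1$ for the zero label. We require labeled walks to be *reduced*:

- A climb is never followed by a descent along the same edge.
- A descent is followed by a climb along the same edge only if the label is nonzero.

*Time* counts climbs, and $u[t]$ is the prefix of the walk $u$ that ends with climb $t$. Walks form trees under the prefix relation.

The encoder supplies two kinds of local information. First, each object $u$ has *dummy points* $(u,i)$ for $i\in\{0,1\}^\ell$. We let $\mathrm{win}(u)$ be the $i$ that minimizes $E(u,i)$. Second, the distinct names $E(u[t])$ define a clock along the walk, as proved in Appendix C.

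**Lemma 6 (Ticks).** *An efficient rule decides from the names at times $t-Z^3,\dots,t$ whether $t$ is a* tick. *For every sequence of distinct names, ticks are more than $Z$ apart, and any $Z^3$ consecutive times contain a tick.*

**Pruning rule.** The rule reads a walk while holding a current level $j$, initially $\ell+1$. At climb $t$ it performs these steps in order.

1. If $t$ lies in the current *scar*, treat coordinate $j-1$ of the label as zero.
2. If the label has level $i<j$, the walk *drops*. Set $j:=i$ and cancel any scar and deadline.
3. If $t$ is the first tick at least $Z^3$ after the latest drop, the walk *rings*. If $j=1$, the walk ends. Otherwise, divide the next $Z$ times into $B$ *windows* of length $n$, indexed by $\{0,1\}^\ell$. Window $\mathrm{win}(u[t])$ becomes the scar, and $t+3Z^3$ becomes the deadline.
4. At the deadline, the walk ends.

A walk *survives* if no proper prefix has ended. A surviving walk has at most $5\ell Z^3$ climbs after its first drop.

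Let $X_j^i(u)$ be the tree of surviving extensions of $u$ when the rule is started as if $u$ had just rung at level $j$ with scar $i$. Put $X_j(u)=X_j^{\mathrm{win}(u)}(u)$. The tree $X_1(u)$ consists of $u$ alone. If $u$ is a core vertex, its *extensions* are the labeled walks from $u$ that begin with a climb, where a first climb along a core edge must have a nonzero label.

**Definition 2.** For even $s$, the graph $\mathcal R_{s,r}$ is the core of $\Gamma_{s,r}$ with the tree $X_{\ell+1}(u)$ of walks in $\Gamma_{s,r}$ attached at each core vertex $u$. A walk belongs to the layer of its endpoint.

This graph has degree at most $p+2B$ and a polynomial-size program. Let $A$ be its adjacency matrix, and define
$$G=2\sqrt p\,I-A-\sqrt p\,\big(|\mathrm{en}\rangle\langle\mathrm{en}|+|\mathrm{ex}\rangle\langle\mathrm{ex}|\big).$$

**Proposition 7.** *For every encoder, $\langle\psi,G\psi\rangle\ge\|\psi\|^2$ whenever $\psi(\mathrm{en})=0$ or $\psi(\mathrm{ex})=0$. There is also a unit vector $\xi$ with $\xi(\mathrm{en})=\xi(\mathrm{ex})$ and $\langle\xi,G\xi\rangle\le1/n$.*

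*Proof.* Consider the edges that join a core vertex or a walk to an extension by one climb. Each vertex has at most $2B$ such extensions and at most one immediate prefix. These edges therefore contribute norm at most $2\sqrt{2B}$.

Among the remaining edges between two consecutive layers, each child has at most one parent and each parent has at most $p$ children. Each such block has norm at most $\sqrt p$.

Let $\psi$ be a unit vector with $\psi(\mathrm{en})=0$, and let $w_i$ be its norm on layer $i$. Then
$$\langle\psi,G\psi\rangle\ge\sqrt p\Big(w_0^2+\sum_{i<2L}(w_i-w_{i+1})^2\Big)-2\sqrt{2B}\ge\frac{\sqrt p}{(2L+1)^2}-2\sqrt{2B}\ge1 .$$
The case of the exit is symmetric.

For $i\le L$, let $\xi_i$ be the uniform unit vector on the descendants of the entrance in layer $i$. For $i>L$, use the descendants of the exit. Then $\langle\xi_i,A\xi_{i+1}\rangle=\sqrt p$ for $i\ne L$. For $i=L$, Lemma 5 gives $\sqrt p\,(1-O(mk/p))$. Thus $\sum_i\xi_i$ has energy $O(mk/\sqrt p)$, and we take $\xi$ to be its normalization. ∎

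### 3.3 From a circuit to local constraints

The rest of the construction uses only a circuit for the program of $\mathcal R_{s,r}$.

**Lemma 8.** *From such a circuit one can efficiently compute polynomials $\Pi,\Theta,F_{\rm en},F_{\rm ex}$ in $N_0=\mathrm{poly}(n)$ bits, with polynomially bounded coefficients, and a number $\gamma\ge1/\mathrm{poly}(n)$, such that:*

1. *$\Pi$ has degree at most 4 and takes nonnegative integer values. The other three have degree at most 2. Call a configuration* valid *if $\Pi=0$.*
2. *On valid configurations, $F_{\rm en}$ and $F_{\rm ex}$ are the indicators of single configurations $\mathrm{en}$ and $\mathrm{ex}$. The first is efficiently computable, and the second contains the name of the exit.*
3. *Let $G'$ be $\Theta$ minus the single-bit-flip adjacency matrix, restricted to valid configurations. Then $G'+\theta(F_{\rm en}-F_{\rm ex})$ has gap at least $\gamma/2$ for every real $\theta$.*

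*Proof.* **Edges as involutions.** Color each edge by its positions in the neighbor lists of its even and odd endpoints. This is a proper coloring with $D=(p+2B)^2$ colors.

Extend each name to a string $S$. It contains a spare bit and all gate values of a circuit that tests whether the name is a vertex, the entrance, or the exit. Call $S$ *good* if the gate values are correct, the name is a vertex, and the spare bit is zero. This is a conjunction of conditions on at most three bits.

Let the involution $R_i$ exchange the endpoints of each edge of color $i$. It also exchanges each good string that has no such edge with its copy having spare bit 1. It fixes all other strings.

**A reversible computation.** A *cell* has one bit, called a rail, for each of its possible values. It is either blank, with all rails off, or filled, with exactly one rail on. Initially only the binary cells holding $S$ are filled.

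Step 0 fills a color cell with any $i$. Steps $1,\dots,T-1$ replace $S$ by $S'=\min(S,R_iS)$ and the bit $o=[S\ne S']$. They compute and copy $(S',o)$, erase the work cells, recompute $S=R_i^oS'$ in new work cells, erase $S$, and erase those work cells. Each of these steps fills or blanks one binary cell, whose value must equal a prescribed function of at most two rails of other filled cells. Step $T$ blanks $o$, whatever its value. Consecutive steps act on different cells.

Add clock bits $c_1\ge\dots\ge c_T$, whose sum $\tau$ is the current step. A configuration is valid if:

- the clock is monotone;
- the cell of step $\tau$ is blank or holds a permitted value;
- every other cell is filled or blank as scheduled;
- $S$ is good whenever the color cell is blank.

A valid configuration with a blank color cell is a *hub*.

Use a large quadratic penalty to enforce a monotone clock and at most one color rail. Subject to these conditions, the indicator of step $\tau$ is $c_\tau-c_{\tau+1}$, where $c_0=1$ and $c_{T+1}=0$. The hub indicator is $I_{\rm hub}=1-\sum(\text{color rails})$. Both are linear, and each remaining condition is penalized by one of them times a polynomial of degree at most 3. This gives $\Pi$. Let $F_{\rm en}$ and $F_{\rm ex}$ be $I_{\rm hub}$ times the corresponding output rail.

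**The spectrum.** Each hub has $D$ valid neighbors, and every other valid configuration has at most two. From the hub $S$, color $i$ starts a path of length $R=4T+2$ to the hub $R_iS$. If $R_iS$ is not good, exactly the last vertex of this path is missing. Away from hubs the computation can turn around only at step $T$, so every component without a hub is a path with fewer than $R$ vertices. Define
$$\Theta=2+(D-2)I_{\rm hub}+\big[(2\sqrt p-D)I_{\rm hub}-\sqrt p\,(F_{\rm en}+F_{\rm ex})\big]/R .$$

Write $\psi=\psi_{\rm lin}+\psi_{\rm rem}$. Here $\psi_{\rm lin}$ interpolates the hub values $\psi_{\rm hub}$ linearly along each path, with value zero at missing ends. Then
$$\langle\psi,G'\psi\rangle=\langle\psi_{\rm hub},G\psi_{\rm hub}\rangle/R+\mathcal E(\psi_{\rm rem}),$$
where $\mathcal E$ is the sum of squared differences along the paths. We have
$$\mathcal E(\psi_{\rm rem})\ge\|\psi_{\rm rem}\|^2/R^2,\qquad cDR\|\psi_{\rm hub}\|^2\le\|\psi_{\rm lin}\|^2\le DR\|\psi_{\rm hub}\|^2 .$$

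Put $\gamma=1/(2DR^2)$. By Proposition 7, $G'\ge\gamma$ on each of the hyperplanes $\psi(\mathrm{en})=0$ and $\psi(\mathrm{ex})=0$. The term $\theta(F_{\rm en}-F_{\rm ex})$ is nonnegative on one of them, so the second eigenvalue is at least $\gamma$. That term has mean zero in the interpolation of $\xi$, so the first eigenvalue is at most $O(\gamma/n)$. ∎

### 3.4 The quartic polynomial

Let $K_0=\mathrm{poly}(n)$ be an integer that bounds $n$, $N_0$, $1/\gamma$, and the absolute coefficient sums in Lemma 8. Set $K_{i+1}=K_i^{C_1}$ for a large absolute integer $C_1$. Every expression $\mathrm{poly}(K_i)$ below has a degree independent of $C_1$, and is therefore much smaller than $K_{i+1}^{1/4}$. Put $\eta=1/K_4$ and $J=K_6$.

Choose $\bar\lambda=\Theta(\log n)$ with $\vartheta(\bar\lambda)\le1/K_8$. By Lemma 2, $\log(\vartheta(\lambda)/\lambda)$ is decreasing and varies by $O(\bar\lambda)$ on $[\bar\lambda,2\bar\lambda]$. It therefore varies by $O(\eta)$ on some subinterval $[\lambda_0,\lambda_0+\eta]$. Define
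$$\varepsilon_0=\vartheta(\lambda_0)/\lambda_0,\qquad\lambda_1=\lambda_0+\eta/3,\qquad\lambda_2=\lambda_0+2\eta/3 .$$
Then $1/\mathrm{poly}(n)\le\varepsilon_0\le1/K_8$.

The variables are $N_0$ data variables $x_{\rm data}$, five registers of $J$ variables each, and $y$. Thus $d=N_0+5J+1$. Let $\mu_1,\dots,\mu_5$ be the averages of the five registers.

Write the polynomials of Lemma 8 multilinearly in $\pm1$ variables, drop their constant terms, and evaluate them at $x_{\rm data}$. Let $\mathrm{hom}_i$ raise each monomial to degree $i$ by multiplying it by distinct factors from $\mu_3,\mu_4,\mu_5$. Let $z^{\rm en}$ be the sign vector of $\mathrm{en}$. The instance is $f=U+\varepsilon_0V$, where
$$\begin{aligned}V={}&\zeta(\lambda_0)^{-4}\,\mathrm{hom}_4(K_2\Pi+\Theta)+K_1\mu_2\,\mathrm{hom}_2(F_{\rm en}-F_{\rm ex})-K_3(\mu_3-\mu_1)\,z^{\rm en}\!\cdot x_{\rm data}\\&+K_5J\Big[\sum_{a=1,2}\mu_a\big(y^2-q(\lambda_a)\big)-\mu_3-\mu_4-\mu_5\Big].\end{aligned}\tag{3.2}$$

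The fluctuations of $y$ shrink as $\lambda$ grows. At $\lambda_1$ this flips register 1, which switches off a field pointing toward the entrance. At $\lambda_2$ it flips register 2, which moves the ground state to the exit.

The constants involve only one-dimensional eigenvalue problems at inverse-polynomial precision, so discretization finds them in polynomial time. We round them with relative error $1/K_8$, which the estimates below absorb.

**The sampler.** Choose an even $s<2^{3n}$ and $r\in\{1,\dots,2^n\}$ uniformly, and choose a random encoder. Obfuscate the program of $\mathcal R_{s,r}$, apply Lemma 8 to the obfuscated circuit, and output $f$.

## 4 Quantum algorithm and complexity analysis

### 4.1 Main results

As in [1], QHD sets $t_f=\log\lambda_f$ and $\lambda(t)=e^{2t-t_f}$. It evolves by
$$i\epsilon\,\partial_t\Psi=\hat H(\lambda(t))\Psi,\qquad0\le t\le t_f,$$
and then measures position. Let $H_0(\lambda)$ be $\hat H(\lambda)$ with $U$ in place of $f$. We start from the ground state of $H_0(1/\lambda_f)$. This is a product state that does not depend on $V$.

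**Theorem 9.** *The sampler runs in polynomial time and outputs an instance $f$ in $d$ variables, where $n\le d\le\mathrm{poly}(n)$. Every output has the following properties.*

1. *$f$ has at least $2^{d-1}$ local minima and a unique global minimizer $\mathbf x^*$.*
2. *$\Delta(\lambda)\ge\varepsilon_0\gamma/16\ge1/\mathrm{poly}(d)$ for all $\lambda>0$.*
3. *For $0<\delta<1$, there are $\lambda_f,1/\epsilon\le\mathrm{poly}(d,1/\delta)$ for which QHD returns a $\delta$-approximate solution with probability at least $2/3$.*

*Under (A1)–(A3), the following also holds.*

4. *Given the coefficients of a sampled $f$, any polynomial-size classical circuit outputs a $1/2$-approximate solution, or a point with $f(\mathbf x)<f(\mathbf x^*)+\varepsilon_0/4$, only with negligible probability.*

We prove parts 1–3 in this section and part 4 in Section 5.

### 4.2 The effective spin Hamiltonian

For $\lambda\ge1$, let $P_\lambda$ project each $x_i$ onto $\mathrm{span}(\phi_0,\phi_1)$ and $y$ onto $\phi_y$. In the basis $(\phi_0\pm\phi_1)/\sqrt2$, each well Hamiltonian becomes a constant minus $\vartheta\mathsf X_i$, and $x_i$ becomes $\zeta\mathsf Z_i$. Here $\mathsf X_i,\mathsf Z_i$ are Pauli matrices. Since $V$ is multilinear in the $x_i$,
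$$P_\lambda\hat HP_\lambda=\text{const}+\varepsilon_0\lambda\,\mathsf S,\qquad \mathsf S=-g\sum_i\mathsf X_i+V\big|_{x=\zeta\mathsf Z,\ y^2=q},\qquad g=\frac{\vartheta(\lambda)}{\varepsilon_0\lambda}.$$
The function $g$ is decreasing and equals $1+O(\eta)$ on $[\lambda_0,\lambda_0+\eta]$.

**Lemma 10.** *$\mathsf S$ has gap at least $\gamma/8$ for all $\lambda\ge1$.*

*Proof.* **Decoupling the registers.** The transverse field and the second line of (3.2) act on each spin of register $a$ as $-g\mathsf X-\beta_a\mathsf Z$, where
$$\beta_a=K_5\zeta\,(q(\lambda_a)-q(\lambda))\quad(a\le2),\qquad\beta_a=K_5\zeta\quad(a\ge3).$$
For $a\le2$, Lemma 2 shows that $\beta_a$ has the sign of $\lambda-\lambda_a$, and that $|\beta_a|\ge\sqrt{K_5}$ when $|\lambda-\lambda_a|\ge\eta/6$. Each register spin therefore has gap at least 1. Its ground-state magnetization is $\bar\mu_a=\beta_a/\sqrt{g^2+\beta_a^2}$.

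Let $\mathcal N$ count the excited register spins, and let $\hat\mu_a$ be the average of $\mathsf Z_i$ over register $a$. In the single-spin eigenbasis, $J(\hat\mu_a-\bar\mu_a)$ is a combination, with bounded coefficients, of the register's excitation number and its collective raising and lowering operators $\Sigma^\pm$. These satisfy $\Sigma^\pm\Sigma^\mp\le J(\mathcal N+1)$. Hence
$$(\hat\mu_a-\bar\mu_a)^2\le C(\mathcal N+1)/J .$$

Replace $\hat\mu_a$ by $\bar\mu_a$ in the first line of (3.2). Since $|u|\le J^{-1/2}+J^{1/2}u^2$, the error is bounded as a form by $\mathrm{poly}(K_3)J^{-1/2}(\mathcal N+1)$, which is at most $\gamma(\mathcal N+1)/16$. By the min–max principle, it suffices to show that the resulting Hamiltonian on the data spins has gap at least $\gamma/4$.

**Case $\lambda\le\lambda_0$.** Either $g\ge\sqrt{K_5}$ or $\bar\mu_3-\bar\mu_1\ge1$. In both cases, the transverse field and the $K_3$ term give each data spin a gap of at least $cK_3$. The other terms have norm $\mathrm{poly}(K_2)$.

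**Case $\lambda_0\le\lambda\le\lambda_0+\eta$.** Here $\zeta/\zeta(\lambda_0)=1+O(\eta)$, and $\bar\mu_a=1-O(1/K_5)$ for $a\ge3$. Up to a constant and an error $\mathrm{poly}(K_3)\eta$, the data Hamiltonian is
$$-\sum_i\mathsf X_i+K_2\Pi+\Theta+K_1\zeta^3\bar\mu_2(F_{\rm en}-F_{\rm ex})-K_3\zeta^2(1-\bar\mu_1)\,z^{\rm en}\!\cdot\mathsf Z .$$
In the first half of the interval, $\bar\mu_2\le-1/2$. The diagonal part is then minimized at $\mathrm{en}$ with margin $cK_1$, which dominates the transverse field.

In the second half, $1-\bar\mu_1=O(1/K_5)$, so the last term can be absorbed into the error. Apply (2.1) to the projector onto valid configurations, with $t=K_2/2$. The two lowest eigenvalues are within $\mathrm{poly}(K_1)/K_2$ of those of the operator in Lemma 8(3). The gap is therefore at least $\gamma/4$.

**Case $\lambda\ge\lambda_0+\eta$.** Now $g\le2$ and every $\bar\mu_a$ equals $1-O(1/K_5)$. By homogeneity, the diagonal part is
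$$(\zeta/\zeta(\lambda_0))^4(K_2\Pi+\Theta)+K_1\zeta^3(F_{\rm en}-F_{\rm ex})$$
up to a constant and an $o(1)$ error. It is minimized at $\mathrm{ex}$ with margin $cK_1$, which again dominates the transverse field. ∎

### 4.3 Proof of parts 1 and 2

Write $\varepsilon'$ for any quantity bounded by $\varepsilon_0\,\mathrm{poly}(K_6)$.

**The landscape.** The function $U$ is strongly convex near each corner $(z,0)$ with $z\in\{\pm1\}^{d-1}$. So $f$ has a strict local minimizer within $\varepsilon'$ of each corner.

Among the corners, $V$ has a unique minimizer $(z^*,0)$, with margin at least 1. Indeed, flipping a register spin to $+1$ lowers the second line of (3.2) by at least $\sqrt{K_5}$ and changes the first line by at most $\mathrm{poly}(K_3)$. When all register spins are $+1$, the best data configuration is $\mathrm{ex}$, with margin $cK_1$.

Let $\mathbf x^*$ be the local minimizer near $(z^*,0)$. Translate it to that corner and subtract $f(\mathbf x^*)$. The result is $\tilde f=U+\varepsilon_0\tilde V$, where $\tilde V$ is a quartic with absolute coefficient sum $\mathrm{poly}(K_6)$. The polynomial $\tilde V$ and its gradient vanish at $(z^*,0)$, and $\tilde V\ge1/2$ at every other corner.

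Consider the orthant of $z$, with $y$ unrestricted. There $U\ge\frac12\sum_i(u_i^2+u_i^4)$ and $U\ge\|u\|^2$, where $u=\mathbf x-(z,0)$. Expanding $\tilde V$ at the corner gives
$$|\tilde f-U|\le\varepsilon'U\ \text{ on the orthant of }z^*,\qquad\tilde f\ge(1-\varepsilon')U+\varepsilon_0/4\ \text{ elsewhere}.\tag{4.1}$$
Consequently
$$f(\mathbf x)-f(\mathbf x^*)\ge\min\{\|\mathbf x-\mathbf x^*\|^2/2,\ \varepsilon_0/4\},\tag{4.2}$$
which proves part 1.

**The gap.** Let $E_*=E_0(H_0)$. Since $\varepsilon_0|V|\le\varepsilon'(1+U)$,
$$\pm(\hat H-H_0)\le\varepsilon'(H_0+\lambda).\tag{4.3}$$

*Small $\lambda$.* For $\lambda\le1$, rescale space by $\lambda^{-1/3}$. The wells become $\lambda^{-1/3}$ times operators with potentials $(x^2-\lambda^{2/3})^2$ and $y^4+\lambda^{2/3}y^2$. By continuity on $[0,1]$, the gap of $H_0$ is at least $c\lambda^{-1/3}$ and $E_1(H_0)\le Cd\lambda^{-1/3}$. Then (4.3) gives $\Delta(\lambda)\ge c\lambda^{-1/3}/2$.

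*Intermediate $\lambda$.* For $1\le\lambda\le K_7$, Lemma 2 and (4.3) give $\hat H\ge E_*+c$ on $\ker P_\lambda$. The moment bounds give $\|(\hat H-H_0)P_\lambda\|\le\lambda\varepsilon'$. By (2.1) and Lemma 10,
$$\Delta(\lambda)\ge\min\{\varepsilon_0\lambda\gamma/8-C(\lambda\varepsilon')^2,\ c/4\}\ge\varepsilon_0\gamma/16 .$$

*Large $\lambda$.* For $\lambda\ge K_7$, use the potential $\tilde f$, which has the same gap. Imposing Neumann conditions between the orthants can only lower eigenvalues. On a half-line, the first two Neumann eigenvalues of a well are $e_0$ and $e_2$. Thus (4.1) gives
$$E_1\ge(1-\varepsilon')E_*+\min\{c,\ \lambda\varepsilon_0/4\}.$$
Imposing Dirichlet conditions on the orthant of $z^*$ gives
$$E_0\le(1+\varepsilon')(E_*+2d\vartheta)\le Cd.\tag{4.4}$$
Since $E_*\le Cd$ and $\vartheta(\lambda)\le\varepsilon_0$, the gap is at least $\min\{c,K_7\varepsilon_0/4\}-\varepsilon'\ge\varepsilon_0$. ∎

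### 4.4 Initial state preparation and proof of part 3

Take $\lambda_f=Cd/\min\{\delta^2,\varepsilon_0\}$ with $C$ large. By (4.2), (4.4), and Markov's inequality, measuring the final ground state fails with probability at most $1/9$.

At $\lambda=1/\lambda_f$, (4.3) shows that the product initial state has excess energy $O(\varepsilon'd\lambda^{-1/3})$. The gap is at least $c\lambda^{-1/3}$, so this state is within $o(1)$ of the true ground state.

It remains to bound the adiabatic error. Add 1 to $f$, so that $f\ge0$. This changes only a global phase. For $H(t)=\hat H(\lambda(t))$ we have $\ddot H=4H$, and integration by parts gives
$$\|H\psi\|^2-\tfrac14\|\dot H\psi\|^2=2\int f|\nabla\psi|^2-\int(\nabla^2f)|\psi|^2 .$$
The Laplacian satisfies $\nabla^2f\le Cd(1+f)$, and $\lambda f\le H$. Hence $\|\dot H(H+1)^{-1}\|\le\mathrm{poly}(d,\lambda_f)$.

Let $\Phi(t)$ be the positive ground state, and let $\mathsf R(t)$ be the inverse of $H-E_0$ on its orthogonal complement. The usual integration by parts in time bounds the adiabatic error by
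$$\epsilon\big(2\max_t\|\mathsf R\dot\Phi\|+t_f\max_t\|\partial_t(\mathsf R\dot\Phi)\|\big).$$
Here $\dot\Phi=-\mathsf R\dot H\Phi$. With $P_0=|\Phi\rangle\langle\Phi|$, we also have
$$\dot{\mathsf R}=-\mathsf R(\dot H-\dot E_0)\mathsf R+\mathsf R^2\dot HP_0+P_0\dot H\mathsf R^2 .$$
By part 2 and the relative bound on $\dot H$, both maxima are $\mathrm{poly}(d,\lambda_f)$. A polynomial value of $1/\epsilon$ therefore makes the total state error at most $1/9$. The failure probability is then at most $1/9+2/9=1/3$. ∎

## 5 Hardness for classical algorithms

### 5.1 Methodology

By (4.2), either kind of solution in part 4 has sign pattern $z^*$, and so reveals the name of the exit. The instance is computed from the obfuscated program alone. It therefore suffices to prove the following.

**Proposition 11.** *Assume (A1)–(A3), and sample $s$, $r$, and the encoder as in Section 3.4. Given the obfuscated program of $\mathcal R_{s,r}$, a polynomial-size circuit finds a string that the program reports as the exit only with negligible probability.*

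For a layered graph $\Gamma$, a *decoy* is a surviving labeled walk that begins with a climb with nonzero label. Let $\mathcal D(\Gamma)$ be $\Gamma$ with the tree of decoys attached at every vertex. Its program does not need to recognize the core. We first show that $\mathcal R_{s,r}\approx\mathcal D(\Gamma_{s,r})$, and then use (A3) to disconnect the exit.

### 5.2 The neighborhood of the core

Let $s$ be even. An *excursion* is an unlabeled non-backtracking walk in $\Gamma_s$ that has fewer than $h$ climbs and whose first step leaves the core.

**Lemma 12.** *No excursion ends in the core. An excursion is determined by its endpoint and can be computed from it efficiently.*

*Proof.* Any excursion can be prolonged by descents to a weld. At most one child is forbidden, and only at the first added step. So it suffices to treat excursions that end at a weld.

Such an excursion starts at a merge vertex of some stage $j_0$, on a side $\sigma$ with tag $\rho$. A climb can follow a descent only at a merge vertex or a weld. Moreover, fewer than $h$ climbs cannot undo all the letters that chose an edge of $\mathcal B$.

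Hence, in each stage $j\ge j_0$, the excursion visits merge vertices with a common $\alpha_j$. Their edges $e_j^0,\dots,e_j^{r_j}=e_j$ form a non-backtracking walk in $\mathcal B$, with $r_{j_0}\ge1$. The excursion then leaves the stage for good. Finally, it visits welds whose edges form a non-backtracking walk from $(\sigma,\rho)$. All these walks have length at most $h$, so by (G) they are simple paths.

Follow $x$ from the core parent of the starting vertex. Passing from one parent of the merge vertex with edge $e_j^i$ to the other adds $\pm t_j$, computed for that edge. Modulo $\Lambda_0$, this vector differs from the $\pm t_j$ of the final record by $(0,2^kw_j^i)$, where
$$w_j^i=\mathrm{code}(\sigma,\rho,j,e_j^i)\oplus\mathrm{code}(\sigma,\rho,j,e_j).$$
All other changes of $x$ lie in the final lattice $\Lambda_k$. Write the final vector as $x=(x_0,\bar x)$. The expression $\bar x-x_0\omega_k$ vanishes modulo $2^{k+1}$ on $\Lambda_k$, so
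$$\bar x-x_0\omega_k\equiv2^k\bigoplus_{j}\bigoplus_{i<r_j}w_j^i\pmod{2^{k+1}}.$$
At most $2h$ tuples occur here, and the tuple of $e_{j_0}^0$ occurs exactly once. The right side is therefore nonzero, and the weld is outside the core.

Decode the XOR and discard the known edges $e_j$. This reveals $\sigma$, $\rho$, $j_0$, and the edge set of every path with $r_j\ge1$. The last edge $e_j$ fixes the orientation of that path. The path through the welds has a known start and a known last edge, so (G) recovers it by trying both endpoints of that edge.

Now run the excursion backward. The only remaining choices are the parents of the merge vertices with $r_j=0$. Before stage $j$, the coordinate $x_0$ is divisible by $2^{k+2-j}$, whereas the first coordinate of $t_j$ is not. This determines each choice. ∎

### 5.3 Hiding the pruning

Fix an even $s$ and any $r$. In this subsection all walks lie in $\Gamma_{s,r}$. Call a vertex *near* if it ends an excursion with at most $Z$ climbs, and *far* if it is neither near nor in the core.

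Since $Z+1<h$, Lemma 12 shows that the near vertices form trees attached to the core. It also shows that far vertices meet these trees only at walks with exactly $Z$ climbs. By Lemma 4, we may describe each near vertex, and each decoy based at a near or core vertex, as an extension of a core vertex $u$. Let $F(u)$ be the resulting tree. Then $\mathcal D(\Gamma_{s,r})$ consists of the core, the trees $F(u)$, and the *far part*, which is made of the far vertices and their decoys.

For $j\ge2$, call a tree $F$ of extensions of $u$ *$j$-regular* if it has two properties:

- It contains every extension with at most $Z$ further climbs, all of level at least $j$.
- If the first label of level below $j$ occurs within those $Z$ climbs, then from that climb on $F$ follows the pruning rule, started by that drop.

The trees $F(u)$ above are $(\ell+1)$-regular.

Given a $j$-regular $F$ and a window $i$, define the *mixed tree* $Y^i(u)$. Consider the extensions whose first label of level below $j$ has level $j-1$ and lies in window $i$. On these, $Y^i(u)$ agrees with $X_j^i(u)$. On all other extensions it agrees with $F$.

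**Lemma 13.** *There is an efficiently recognizable antichain $\mathcal S(u,i)$ such that $F$ and $Y^i(u)$ differ only below its members. Below $u'\in\mathcal S(u,i)$, the tree $F$ equals $X_{j-1}(u')$. If $j\ge3$, the part of $Y^i(u)$ below $u'$ is $(j-1)$-regular.*

*Proof.* Take an extension of the kind just described, and let $t_0$ be the time of its first label of level $j-1$. Let $t'$ be the first tick with $t'\ge t_0+Z^3$. If a label of level below $j-1$ occurs by time $t'$, both trees drop there and agree from then on.

Otherwise $F$ rings at level $j-1$ at time $t'$. The tree $X_j^i(u)$ ignored the drop at $t_0$, so it cannot ring before $t'$. If it rings at $t'$, the two trees again agree. If it does not, put the prefix $u'$ at time $t'$ into $\mathcal S(u,i)$.

At $u'$, the scar of $X_j^i(u)$ is over. Its deadline, if still in force, is more than $Z$ climbs away, and so is the next tick. This gives regularity. ∎

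A family of roots $u$, each with a chosen window, is *adapted* if it is an antichain for every $E$, and if membership of $u$ and its window can be computed efficiently from $E$ at the prefixes of $u$ and their dummy points. In the graphs below, the presence of a walk likewise depends on $E$ only at its prefixes and their dummy points.

**Lemma 14.** *Assume (A1) and (A2). Replacing $Y^i(u)$ by $X_j^i(u)$ simultaneously at all roots of an adapted family is undetectable. If the roots are all the core vertices and $j=\ell+1$, the far part is deleted in the same step.*

*Proof.* A *gate* is an extension that ends with the last climb of window $i$ and has no label of level below $j$ after $u$. By regularity, the two trees differ only below gates. The far part is attached only at or below gates.

For $w\in\{0,1\}^n$, define $\varphi_w$ on the extensions of the roots as follows. At the $a$-th climb of window $i$, flip coordinate $j-1$ of the label if $w_a=1$, unless this would create a zero label where zero is forbidden. Move dummy points along with their walks. When the far part is to be deleted, also XOR $w$ into the mark of each of its points.

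This map is an involution. It is stable, because it moves no point that determines the roots or their windows, and no proper extension of a root can be a root.

The rule defining $X_j^i(u)$ never uses coordinate $j-1$ in window $i$. At level $j$ that coordinate is ignored, and at lower levels it is irrelevant. So the program of the $X$-graph computes the same function with $E\circ\varphi_w$ as with $E$.

The *pattern* of an extension that completes window $i$ is the list of its $(j-1)$-th label coordinates in that window. If the far part is being deleted, the pattern of a far point is its mark. The exception in the definition of $\varphi_w$ never applies to a gate. Hence $\varphi_w$ sends gates, their extensions, and the far part to points with pattern $w$.

Define a program $Q^\chi$ as follows. It decodes its input to a point $u''$. Suppose $u''$ has a pattern $w$ with $\chi(w)=1$, and $\varphi_w(u'')$ is a gate, extends a gate, or lies in the far part being deleted. Then $Q^\chi$ answers as the $Y$-graph with encoder $E\circ\varphi_w$. In every other case it answers as the $X$-graph with encoder $E$.

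Then $Q^0$ is the program of the $X$-graph. By the invariance above, $Q^{\chi_w}$ is equivalent to the program of the $Y$-graph with encoder $E\circ\varphi_w$. Apply Lemma 4, and then Lemma 3 with $w$ uniform. ∎

**Proposition 15.** *Under (A1) and (A2), $\mathcal R_{s,r}\approx\mathcal D(\Gamma_{s,r})$ for even $s$.*

*Proof.* **Nested families.** We define adapted families $\mathcal U_{\ell+1},\dots,\mathcal U_1$. Each member $u$ has a tree $F(u)$ and an *address*. The family $\mathcal U_{\ell+1}$ is the core, with the trees $F(u)$ above and empty addresses. Each $u\in\mathcal U_j$ with $j\ge2$ contributes members to $\mathcal U_{j-1}$ as follows.

- If $j$ is odd, it contributes $\mathcal S(u,i)$ for every $i$. These members have the address of $u$ followed by $i\oplus\mathrm{win}(u)$.
- If $j$ is even, it contributes $\mathcal S(u,i)$ only for $i=\mathrm{win}(u)$. These members have the address of $u$.

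For $u'\in\mathcal S(u,i)$, let $F(u')$ be the part of $Y^i(u)$ below $u'$. Lemma 13 supplies the regularity needed to continue. Members arising from different windows are incomparable, so each $\mathcal U_j$ is an antichain. Addresses in $\mathcal U_1$ have $\ell^2/2$ bits.

**One graph with a switch.** For a predicate $\chi$, define trees $T(u)$ from the bottom up.

- For $u\in\mathcal U_1$, let $T(u)=X_1(u)$ if $\chi$ accepts the address of $u$. Otherwise let $T(u)=F(u)$.
- For $u\in\mathcal U_j$ with $j\ge2$, start from $F(u)$ if $j$ is odd and from $Y^{\mathrm{win}(u)}(u)$ if $j$ is even. Replace the subtree below each $u'\in\mathcal U_{j-1}$ by $T(u')$.

Let $\mathcal T^\chi$ consist of the core, its trees $T(u)$, and the far part. Its program is efficient, since it need only locate the successive prefixes of its input in $\mathcal U_\ell,\dots,\mathcal U_1$. By Lemma 3, $\mathcal T^0\approx\mathcal T^{\chi_a}$ for a uniform address $a$.

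**Unwinding the levels.** If $\chi=\chi_a$, call $u$ *selected* when its address is a prefix of $a$. If $\chi=0$, nothing is selected. Let $\mathcal T_j$ be $\mathcal T^\chi$ with the tree below each $u\in\mathcal U_j$ replaced according to this table.

| | $u$ selected | $u$ not selected |
|---|---|---|
| $j$ odd | $X_j(u)$ | $F(u)$ |
| $j$ even | $F(u)$ | $X_j(u)$ |

When $j=\ell+1$ and $\chi=\chi_a$, delete the far part as well. Then $\mathcal T_1=\mathcal T^\chi$. We show that $\mathcal T_{j-1}\approx\mathcal T_j$ by examining the tree below $u\in\mathcal U_j$ in $\mathcal T_{j-1}$.

*Even $j$.* If $u$ is selected, every member $u'$ below it carries $X_{j-1}(u')$. By Lemma 13, the tree is exactly $F(u)$. If $u$ is not selected, every $u'$ carries $F(u')$, and the tree is $Y^{\mathrm{win}(u)}(u)$. Lemma 14 changes all such trees to $X_j(u)$.

*Odd $j$.* If $u$ is not selected, every $u'$ carries $X_{j-1}(u')$, and the tree is $F(u)$. If $u$ is selected, let $a'$ be the next block of $a$, and put $i=\mathrm{win}(u)\oplus a'$. Exactly the members of $\mathcal S(u,i)$ carry $F(u')$, so the tree is $Y^i(u)$. Lemma 14 changes all such trees to $X_j^i(u)$.

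To finish the odd case, exchange the dummy points $(u,i')$ and $(u,i'\oplus a')$ for every $i'$ and every selected $u\in\mathcal U_j$. This involution is stable, because membership and selection of $u$ do not use the dummy points of $u$ itself. By Lemma 4, we may therefore replace $X_j^{\mathrm{win}(u)\oplus a'}(u)$ by $X_j(u)$.

After $O(\ell)$ steps we reach $\mathcal T_{\ell+1}$. This graph is $\mathcal D(\Gamma_{s,r})$ when $\chi=0$, and $\mathcal R_{s,r}$ when $\chi=\chi_a$. ∎

### 5.4 Proof of Proposition 11

**Deleting components.** Suppose $\Gamma$ is a disconnected union $\Gamma'\sqcup\Gamma''$, the two parts are efficiently recognizable, and the entrance lies in $\Gamma'$. Then
$$\mathcal D(\Gamma)\approx\mathcal D(\Gamma').\tag{5.1}$$
To see this, use Lemma 4 to give all points belonging to $\mathcal D(\Gamma'')$ a common random mark $w$. The program needs $w$ only to test the mark of its input, since it can copy that mark to every other point it uses. Lemma 3 replaces the test by rejection.

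**Moving to the exponent.** Let $N$ be a random $n$-bit RSA modulus. Choose $e=\mathrm{poly}(n)$ with $N^e>2^{n+3}W$, and put $\mathbb G=\mathbb Z^*_{N^{e+1}}$. We use the following results of Damgård and Jurik [20].

- $\mathbb G\cong\mathbb Z_{N^e}\times\mathbb Z_N^*$, and the projection to $\mathbb Z_{N^e}$ is efficient given the factors of $N$.
- Under (A3), uniform elements of $\mathbb G$ are indistinguishable from uniform $N^e$-th powers.

Let $g=z^{2^n}$ for a uniform $z\in\mathbb G$. Let $s$ be a uniform even integer and $s'$ a uniform odd integer in $[0,2^{3n})$. We claim that
$$(N,g,g^s)\ \text{ and }\ (N,g,g^{s'})\ \text{ are computationally indistinguishable.}\tag{5.2}$$
Indeed, replace $z$ by a uniform $N^e$-th power. Then $g$ has odd order below $2^n$, and the two triples are statistically close.

Define $\Gamma[g,g^s]$ like $\Gamma_s$, but with $x\in\mathbb G^{m+1}$. Adding $t_j$ becomes coordinatewise multiplication by $g^{t_j}$, and adding $sv$ becomes multiplication by $(g^s)^v$. The boxes attach to the vectors $g^{2^{k+1}a}$, which are recognized by trying $p$ values in each coordinate. The program of $\mathcal D(\Gamma[g,g^s])$ can thus be built from $(N,g,g^s)$ alone.

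We claim that, for $s$ of either parity and uniform $r$,
$$\mathcal D(\Gamma[g,g^s])\approx\mathcal D(\Gamma_{s,r}).\tag{5.3}$$
Except with negligible probability, the projection of $g$ is a unit. The factors of $N$ then give an efficient homomorphism $\lg\colon\mathbb G\to\mathbb Z_{N^e}$ with $\lg g=1$. We represent its values by residues of least absolute value.

By Lemma 3, we may delete all vertices with $\lfloor\|\lg x\|_\infty/W\rfloor=r$, together with all decoys that pass through them. Now consider the boxes and the vertices with $x=g^u$ and $\|u\|_\infty<rW$. They form a union of components, because an edge changes $u$ by at most $W$. Using $\lg$, this union is efficiently recognizable and efficiently isomorphic to $\Gamma_{s,r}$. Then (5.1) and Lemma 4 give (5.3).

**Disconnecting the exit.** In $\Gamma_{s',r}$, the first coordinates of the box vectors and of all $t_j$ are even, whereas that of $s'v$ is odd. Let $\Gamma'$ consist of:

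- the box of side 0;
- the other side-0 vertices, and the welds, that have even $x_0$;
- the side-1 vertices below the box that have odd $x_0$.

This is a union of components that contains the entrance but not the exit.

Combining Proposition 15 with (5.1)–(5.3), we obtain
$$\mathcal R_{s,r}\approx\mathcal D(\Gamma_{s,r})\approx\mathcal D(\Gamma[g,g^s])\approx\mathcal D(\Gamma[g,g^{s'}])\approx\mathcal D(\Gamma_{s',r})\approx\mathcal D(\Gamma').$$
The last program reports no string as the exit. An adversary's success can be checked by running the obfuscated program. Its success probability on the first program is therefore negligible. This proves Proposition 11 and completes the proof of Theorem 9. ∎

# Appendices

## A Proof of Lemma 2

By [16], as $\lambda\to\infty$, the eigenvalues $e_0,e_1$ tend to $\sqrt2$ and $e_2$ tends to $3\sqrt2$. The quantity $-\lambda^{-1}\log\vartheta$ has a finite positive limit. The low eigenvalues of $h_y$ tend to those of a harmonic oscillator. All eigenvalues are simple and continuous in $\lambda$, so the stated eigenvalue bounds hold on all of $[1,\infty)$.

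For an eigenpair $(e,\phi)$ of either operator $H$ and a polynomial $u$,
$$\langle u\phi,(H-e)u\phi\rangle=\|u'\phi\|^2/(2\lambda).$$
Taking $u$ to be successive powers gives the moment bounds.

By scaling, $2\lambda^{1/3}\vartheta$ is the gap of $-\frac12\partial_x^2+x^4-ax^2$ at $a=2\lambda^{2/3}$. The derivative of this gap in $a$ is $\langle x^2\rangle_0-\langle x^2\rangle_1$. The Wronskian identity shows that $\phi_1/\phi_0$ is odd and increasing, so this derivative is negative. Hence $\vartheta$ decreases.

The function $\zeta$ is positive and continuous. The even function $|\phi_1|$ has energy $e_1$, so $\||\phi_1|-\phi_0\|\to0$. Both states concentrate at $\pm1$, and therefore $\zeta\to1$. Within each parity sector the gap is at least $c$, and the moment bounds give $\|(\partial_\lambda H)\phi_i\|\le C$. Thus $\|\partial_\lambda\phi_i\|\le C$ and $|\zeta'|\le C$.

Finally, $q(\lambda)=Q(1/\lambda)/\lambda$, where $Q(a)$ is the mean of $y^2$ in the ground state $\phi$ of $-\frac12\partial_y^2+y^2+ay^4$. For $a\in[0,1]$, the gap is bounded below and the moments are bounded as above. With $\mathsf R$ the reduced resolvent, $Q'=-2\langle y^2\phi,\mathsf Ry^4\phi\rangle$ is therefore bounded. Since $Q$ is positive and continuous on $[0,1]$, part 4 follows. ∎

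## B Obfuscation lemmas

**Proof of Lemma 3.** We follow the extraction argument of [22, 23]. Suppose a distinguisher has advantage $\alpha\ge1/\mathrm{poly}(n)$. For at least an $\alpha/2$ fraction of $r$, its advantage conditioned on $r$ is at least $\alpha/2$.

Let $F$ be the function in (A2), and suppose we are given $F(r)$. By injectivity, the predicate "$F(t)=F(r)$ and $t_i=1$" equals $\chi_r$ if $r_i=1$, and is zero otherwise. Sample obfuscations of $P$ with this predicate and with the zero predicate, and estimate both acceptance probabilities to within $\alpha/10$. By (A1), this reveals $r_i$ for every such $r$.

We have thus inverted $F$ in polynomial size with probability $\Omega(\alpha)$. Since $2^{c\nu}$ is super-polynomial in $n$, this contradicts (A2). ∎

**Proof of Lemma 4.** As in [24], we apply one transposition at a time. Order the pairs $\{u,u'\}\subset\{0,1\}^b$. Hybrid $i$ uses $E\circ\varphi_{<i}$, where $\varphi_{<i}$ performs those transpositions of $\varphi^E$ that precede pair $i$. Let pair $i$ be $\{u,u'\}$, and compare hybrids $i$ and $i+1$.

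Puncture $F_1$ at $u,u'$, and puncture $F_2$ at $F_1(u),F_1(u')$. Hardwire $E(u)$ and $E(u')$ into the encoder and its inverse. The inverse rejects every other string that has one of these two first components or that decodes to $u$ or $u'$. When $F_1$ is injective, the functionality is unchanged.

Now replace the two values of $F_1$ by uniform strings, and then do the same for $F_2$. The values $E(u),E(u')$ become exchangeable given the rest of the encoder. Except with probability $O(2^{-3b})$, the modified procedures still compute an injection and its inverse.

By stability, the event $\varphi^E(u)=u'$ is invariant under exchanging these two values. Exchanging them exactly on this event therefore preserves the distribution of $E$. It also turns the function computed by hybrid $i$ into the function computed by hybrid $i+1$.

Each comparison costs advantage $O(2^{-3b})$, and there are fewer than $2^{2b}$ pairs. ∎

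## C Proof of Lemma 6

We combine deterministic coin tossing [29] with the ruling-set construction of [30]. Extend the sequence by further distinct names as far as needed.

Give time $t$ a color with $Z$ entries. Entry $i$ consists of the first bit position at which the names at $t$ and $t+i$ differ, together with the value of that bit at $t$. The times $t$ and $t+i$ then differ in entry $i$. So times at distance at most $Z$ have different colors. A color has $b'=O(Z\log n)$ bits.

Start with all times active, and process the color bits in turn. In each round, deactivate every active time whose current bit is 1 and that has an active time with current bit 0 within distance $Z$.

Two times within distance $Z$ cannot both remain active, because their colors differ in some bit. Each round increases the distance to the active set by at most $Z$. Every time is therefore within $Zb'$ of a time that remains active. The final status of a time depends only on names within distance $Z(b'+1)\le Z^3/4$.

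Declare $t$ a tick if $t-Z^3/2$ remains active. ∎
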